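# Three Examples Identify a Gap Program over Three or More Letters

Claude

*Autonomous unpublished manuscript*

A gap program matches a string against a pattern of constants and gaps, and builds a new string from the pieces. Nix's editing by example system infers such programs with a heuristic, and his main theorem says that the heuristic identifies them in the limit from positive data. This paper gives a short, self-contained proof for every alphabet of at least three letters. Each pattern has three explicit inputs such that any set of correct examples containing them makes the heuristic return exactly the target program. Nix's article describes the gap insertion step informally, so we state a precise version and isolate the two properties of it that the proof uses. The alphabet condition cannot be dropped: over two letters the theorem is false, and over one it is trivial.

Categories and Subject Descriptors: F.4.3 [**Mathematical Logic and Formal Languages**]: Formal Languages; I.2.2 [**Artificial Intelligence**]: Automatic Programming—*program synthesis*

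General Terms: Algorithms, Theory

Additional Key Words and Phrases: Characteristic samples, gap patterns, identification in the limit

## 1. INTRODUCTION

A gap program is a search-and-replace command whose wildcards stop at the first occurrence of the text that follows them. Suppose that a user wants to turn entries such as `key=value;` into `value=key;`. The program for this job is

$$g_1\,\texttt{=}\,g_2\,\texttt{;}\quad\Rightarrow\quad g_2\,\texttt{=}\,g_1\,\texttt{;}$$

Imagine that the user, instead of typing the program, supplies three examples:

```
=;        ⇒   =;
a=a;      ⇒   a=a;
ba=bba;   ⇒   bba=ba;
```

The first input has all its gaps empty, so it displays the constants. The second contains those constants in only one way, so it shows where the gaps belong. The second output then reveals the replacement, except that each `a` might be a constant, a copy of $g_1$, or a copy of $g_2$. The third example decides among these by the number of `b`'s in front of the `a`.

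This reasoning works for every gap program over at least three letters, and further correct examples cannot disturb it. It therefore proves, for those alphabets, the main result of Nix [10, Theorem 9]: his synthesis heuristic identifies gap programs in the limit from positive data. The article [10] states no condition on the alphabet, but Section 5 shows that the statement is false for two letters.

## 2. A SHORT ROUTE TO CONVERGENCE

Nix divides his heuristic into pattern synthesis and replacement synthesis, and states a convergence theorem for each [10, Theorems 5 and 8]. We keep his algorithms and his division, and prove both theorems from the definitions. His article refers to his dissertation [9] for all proofs. We know of no other proof, and we have not been able to consult the dissertation. We therefore cannot compare the arguments line by line or rule out an overlap.

Several of our ingredients are familiar. Identification in the limit is due to Gold [4]. Proving it by exhibiting a finite set of examples that fixes the learner's answer is the method of characteristic samples [2, 5]. Reading a pattern off its shortest strings goes back to Angluin [1] and Shinohara [12], and Gao [3] uses the shortest string in constant-size teaching sets for a class of regular patterns.

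The closest relative of our Lemma 1 is in work on equal-length relational patterns [6, 8]. Mousawi and Zilles note that with three letters, any prescribed gap lengths are realized by a word that can be cut in only one way. Their Lemma 14 pads a constant with letters that differ from its ends, as we do. Marking variables by words of the form $b^i a$ is also a standard device; see, for example, Reidenbach [11].

The present argument combines these devices so that one input forces every gap at once, and that input together with one more determines every replacement. It needs no theory of inclusion or equivalence between gap patterns.

## 3. WHICH PROGRAMS, AND WHICH EXAMPLES?

### 3.1 Gap Programs

The definitions are those of [10], written in terms of morphisms. A *gap pattern* over an alphabet $\Sigma$ is a string

$$G=s_0g_1s_1\cdots g_ns_n,\qquad n\ge 0,$$

where the $s_i$ are strings over $\Sigma$ and the $g_i$ are distinct *gap symbols* outside $\Sigma$. Every $s_i$ is nonempty, except that $s_0$ may be empty when $n>0$. Gaps are always numbered from left to right. The *constants* of $G$ form the string $c(G)=s_0s_1\cdots s_n$.

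A string $\alpha\in\Sigma^*$ is *legal before* $s$ if the leftmost occurrence of $s$ in $\alpha s$ is the one at the end. In particular, $\alpha$ is legal before $s$ if it does not contain the first letter of $s$.

A *filling* of $G$ is a morphism $h$ that fixes the letters of $\Sigma$ and sends each $g_i$ to a string legal before $s_i$. The pattern *matches* the strings $h(G)$, and these form its language $L(G)$. The string $h(G)$ determines $h$: reading from the left, each $h(g_i)$ must end where $s_i$ first occurs in the unread text.

A *gap program* $P=(G\Rightarrow R)$ consists of a pattern $G$ and a *replacement expression* $R\in(\Sigma\cup\{g_1,\ldots,g_n\})^*$. It computes the function on $L(G)$ given by

$$P(h(G))=h(R).$$

An *example* of $P$ is a pair $(x,P(x))$ with $x\in L(G)$, and a *presentation* of $P$ is an infinite sequence of examples in which each one appears. An algorithm *identifies $P$ in the limit* if, on every presentation, its answers on the initial segments are eventually one fixed program that computes the same function as $P$.

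### 3.2 Three Inputs

From here through Section 4, assume $|\Sigma|\ge3$, fix a target $P=(G\Rightarrow R)$, and put $c=c(G)$. For each gap $g_i$ choose two letters:

- $a_i$, different from the first letter of $s_i$ and from the last letter of $s_{i-1}$ (if it has one);
- $b_i$, different from the first letter of $s_i$ and from $a_i$.

Each choice excludes at most two letters. Define

$$h_0(g_i)=\varepsilon,\qquad h_1(g_i)=a_i,\qquad h_2(g_i)=b_i^{\,i}a_i,$$

where $\varepsilon$ is the empty string. None of these strings contains the first letter of $s_i$, so $h_0,h_1,h_2$ are fillings. Our three inputs are

$$x_0=h_0(G)=c,\qquad x_1=h_1(G),\qquad x_2=h_2(G).$$

An *embedding* of $c$ in a string is an increasing sequence of positions whose letters spell $c$.

LEMMA 1. *With these choices, the only embedding of $c$ in $x_1$ is the one that skips the inserted letters $a_1,\ldots,a_n$.*

PROOF. Let $f_1<\cdots<f_m$ be that embedding and $e_1<\cdots<e_m$ any embedding, and put $e_0=f_0=0$. Positions $e_k$ and $f_k$ hold the same letter for $1\le k\le m$.

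If $e_k<f_k$ for some $k$, take the least such $k$. Then $f_{k-1}\le e_{k-1}<e_k<f_k$. Hence $e_k$ holds an inserted $a_i$ and $f_k$ holds the first letter of $s_i$, but these letters differ.

If $e_k>f_k$ for some $k$, take the greatest such $k$. Since $f_m$ is the last position of $x_1$, we have $k<m$ and $f_k<e_k<e_{k+1}\le f_{k+1}$. Hence $e_k$ holds an inserted $a_i$ and $f_k$ holds the last letter of $s_{i-1}$, but these letters also differ. ∎

## 4. RECOVERING THE PROGRAM FROM ITS EXAMPLES

The heuristic first builds a pattern from the sample inputs alone. It then parses the inputs with that pattern and looks for a replacement expression that yields the outputs.

### 4.1 Recovering the Pattern

(1) *Choosing the Constants.* Sort the inputs by length and take the first as the current string. For each remaining input in turn, replace the current string by a longest common subsequence of the two. Call the result $w$.

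(2) *Placing the Gaps.* Nix describes this step as a leftmost match of the constants that adds gaps only where they are needed. We make this precise as follows; Section 5.2 discusses other readings.

Let $H$ be a gap pattern with $w=c(H)\,r$. Say that $H$ *fits* a string $x$ if $x=uv$, where $u\in L(H)$ and $r$ is a subsequence of $v$. In other words, $H$ matches a prefix of $x$ and leaves room for the unused constants. The rule is:

> Start with $H$ empty. For each letter $d$ of $w$, from left to right, replace $H$ by $Hd$ if $Hd$ fits every input, and otherwise by $Hgd$, where $g$ is the next gap symbol. Return the final $H$ if it is a pattern matching every input, and fail otherwise.

Testing one input takes linear time with a standard string search [7]. For $N$ inputs of length at most $l$, the rule thus meets the bound $O(Nl^2)$ given in [10].

THEOREM 1. *Let $|\Sigma|\ge3$. On any finite subset of $L(G)$ containing $x_0$ and $x_1$, steps (1) and (2) return $G$.*

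PROOF. Every input has $c$ as a subsequence, and $c=x_0$ is itself an input. Step (1) therefore starts with $c$ and never changes it, so $w=c$.

We show by induction that $H$ is always a prefix of $G$. Let $d$ be the next constant. There are two cases.

*Case 1: $Hd$ is a prefix of $G$.* Let $x=h(G)$ be any input. Then $x$ begins with $h(Hd)$, and the text after it contains the unused constants as a subsequence. To see that $Hd$ fits $x$, it suffices to find a prefix of $h(Hd)$ in $L(Hd)$. If $Hd$ has no gaps, take $Hd$ itself. Otherwise $Hd$ ends in $g_it$, where $t$ is a nonempty prefix of $s_i$. Cut $h(Hd)$ just after the leftmost occurrence of $t$ in its suffix $h(g_i)t$. This makes the last substitute legal before $t$ and leaves the earlier ones unchanged. So $Hd$ fits every input, and the rule chooses it.

*Case 2: $Hg_id$ is a prefix of $G$.* If $Hd$ fitted $x_1$, there would be an embedding of $c$ in $x_1$ with this $d$ directly after the preceding constant, or at position 1 if $H$ is empty. By Lemma 1 there is none, because $a_i$ intervenes. So the rule chooses $Hg_id$.

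When the constants are used up, $H=G$, which matches every input. ∎

### 4.2 Recovering the Replacement

For each example $(h(G),y)$, Nix's algorithm builds a finite automaton whose states may be taken to be the prefixes of $y$. The start state is $\varepsilon$ and the accepting state is $y$. For each letter or gap symbol $\sigma$, a transition labeled $\sigma$ leads from $p$ to $p\,h(\sigma)$ whenever the latter is a prefix of $y$. This automaton accepts an expression $Q$ exactly when $h(Q)=y$. The algorithm intersects the automata and returns any expression that the intersection accepts.

THEOREM 2. *Let $|\Sigma|\ge3$. Given $G$ and any finite set of examples of $P$ that includes those with inputs $x_1$ and $x_2$, the intersection accepts $R$ and nothing else.*

PROOF. Every automaton accepts $R$. If they all accept $Q$, then $h_1(Q)=h_1(R)$ and $h_2(Q)=h_2(R)$. Since $h_1$ sends each symbol to a single letter, $Q$ and $R$ have the same length, and corresponding symbols have the same image under $h_1$.

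Suppose that $Q\ne R$. Let $U$ be their longest common prefix, let $\sigma\ne\tau$ be the symbols that follow it, and put $a=h_1(\sigma)=h_1(\tau)$. Each of $\sigma$ and $\tau$ is either the constant $a$ or a gap $g_i$ with $a_i=a$. In the image under $h_2$, the first $a$ is preceded by no letters for the constant, and by exactly $i$ letters for $g_i$. Thus the first $a$ after the prefix $h_2(U)$ stands at different positions in $h_2(Q)$ and $h_2(R)$, a contradiction. ∎

THEOREM 3. *Let $P$ be a gap program over an alphabet of at least three letters. On every finite set of examples of $P$ whose inputs include $x_0,x_1,x_2$, the heuristic of Sections 4.1 and 4.2 returns $P$. In particular, it identifies $P$ in the limit from positive data.*

PROOF. The pattern returned is $G$ by Theorem 1, and the replacement is $R$ by Theorem 2. Every sufficiently long initial segment of a presentation contains the three examples. ∎

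The three inputs depend only on $G$, and their total length is $3|c|+n(n+5)/2$.

## 5. WHAT DOES THE THEOREM DEPEND ON?

### 5.1 The Alphabet

Over one letter, only the empty string is a legal substitute. The target then has the single input $c$, and the heuristic returns the equivalent program $c\Rightarrow P(c)$. Over two letters the theorem fails, even though identification asks only for an equivalent program.

THEOREM 4. *Over $\Sigma=\{a,b\}$, the heuristic does not identify the program $P=(g_1ag_2b\Rightarrow g_2)$ in the limit.*

PROOF. The patterns $g_1ag_2b$ and $g_1ab$ both have the language $b^*a^*ab$. Consider any finite set of examples of $P$ whose inputs include $ab$, $bab$, and $aab$. Step (1) finds the constants $ab$. Step (2) puts a gap before $a$ because of $bab$. It puts none before $b$, because $g_1ab$ matches every input.

The pattern $g_1ab$ binds its gap to $b$ in the input $bab$. Since $P(bab)=\varepsilon$, the replacement must be empty. But $P(aab)=a$, so no replacement exists. The heuristic therefore fails on all sufficiently long initial segments of every presentation. ∎

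This failure is not caused by our version of step (2). Nix calls a pattern *descriptive* for a set of inputs if it matches them all, has as many constants as possible, and subject to that has as few gaps as possible. For the inputs above, $g_1ab$ is the only descriptive pattern. An exact search for a descriptive pattern would fail in the same way.

### 5.2 The Insertion Rule

The proof of Theorem 1 works for any left-to-right rule with the following two properties.

(a) It inserts no gap before $d$ if $Hd$ is a prefix of some pattern with constants $w$ that matches all the inputs.

(b) It inserts a gap before $d$ if some input has no embedding of $w$ that places this $d$ directly after the preceding constant (at position 1, for the first constant).

Property (a) settles Case 1, and property (b) with Lemma 1 settles Case 2. Together they express the requirement that gaps go where they are needed. They hold, for instance, for a backtracking rule that inserts a gap only when $Hd$ has no successful completion.

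Exact minimization gives the same answer. Under the hypotheses of Theorem 1, a pattern matching $x_0$ has at most $|c|$ constants, with equality only if its constants are $c$. If such a pattern also matches $x_1$, then by Lemma 1 it has a gap wherever $G$ does. So $G$ is the only descriptive pattern.

One cruder reading of "leftmost match" must be excluded: tying each single constant permanently to its first available occurrence. For the target pattern $g_1ab$ over $\{a,b,z\}$, once $ab$, $zab$, and $azab$ have appeared, that rule always produces $g_1ag_2b$. This pattern does not match the valid input $azbab$, so Nix's theorem would be false under that reading.

## 6. CONCLUSION

Over three or more letters, the convergence of Nix's heuristic comes down to three examples. Empty gaps expose the constants. One-letter gaps expose the positions of the gaps and the length of the replacement. Gaps marked with their own indices then expose the symbols of the replacement.

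The result has limits. The three inputs are chosen with knowledge of the pattern, so it does not predict how soon an ordinary user's examples will suffice. It concerns the basic heuristic, as Nix's theorem does, and not the tokenization, pattern reduction, and gap bounding that he adds in the editor. Finally, any method that succeeds over two letters must sometimes choose a pattern that is not descriptive.

## REFERENCES

1. ANGLUIN, D. Finding patterns common to a set of strings. *J. Comput. Syst. Sci. 21* (1980), 46–62.
2. DE LA HIGUERA, C. Characteristic sets for polynomial grammatical inference. *Mach. Learn. 27* (1997), 125–138.
3. GAO, Z. The teaching complexity of erasing pattern languages with bounded variable frequency. arXiv:1905.07737, 2019.
4. GOLD, E. M. Language identification in the limit. *Inf. Control 10* (1967), 447–474.
5. GOLD, E. M. Complexity of automaton identification from given data. *Inf. Control 37* (1978), 302–320.
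6. HOLTE, R. C., MOUSAWI, S. M., AND ZILLES, S. Distinguishing relational pattern languages with a small number of short strings. In *Proc. 33rd Int. Conf. Algorithmic Learning Theory*, PMLR 167, 2022.
7. KNUTH, D. E., MORRIS, J. H., AND PRATT, V. R. Fast pattern matching in strings. *SIAM J. Comput. 6* (1977), 323–350.
8. MOUSAWI, S. M., AND ZILLES, S. Learning erasing equal-length relational pattern languages in the limit from positive data over binary alphabets. arXiv:2610.39156, 2026.
9. NIX, R. P. Editing by example. Ph.D. dissertation, Res. Rep. 280, Dep. Computer Science, Yale University, 1983.
10. NIX, R. P. Editing by example. *ACM Trans. Program. Lang. Syst. 7*, 4 (1985), 600–621.
11. REIDENBACH, D. A non-learnable class of E-pattern languages. *Theor. Comput. Sci. 350* (2006), 91–102.
12. SHINOHARA, T. Polynomial time inference of extended regular pattern languages. In *Proc. RIMS Symposia on Software Science and Engineering* (Kyoto, Japan, 1982).
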